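# Counting and Placing the Holes of the Hard Scaled Relative Graph of LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard *Scaled Relative Graph* (SRG) of a *Linear Time-Invariant* (LTI) system certifies feedback stability through its holes, the components of its complement in the extended complex plane. Each hole carries one interval of stabilizing scalar gains. We determine *exactly* how many holes a real rational, continuous-time $p\times p$ system of McMillan degree at most $n\ge1$ can have. For proper systems the maximum is $\lfloor p(n+1)/2\rfloor$. Moreover, $m\ge1$ disjoint open arcs of the extended real line, with $2m$ distinct endpoints, form the stabilizing set of such a system if and only if $m$ does not exceed this number. For strictly proper systems the maximum is $1+\lfloor d(2n-d)/4\rfloor$ with $d=\min\{n,p\}$, and the gaps between the gain intervals can be any disjoint compact intervals of positive length. In particular, a line of real $n\times n$ matrices meets the Hurwitz matrices in at most $1+\lfloor n^2/4\rfloor$ intervals, and this is sharp for every $n$.

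## I. Introduction

A single Nyquist diagram [1] displays every gain that stabilizes a *Single-Input Single-Output* (SISO) loop. These gains can form several intervals, a phenomenon known as conditional stability. For a strictly proper plant of order $n$ there are at most $\lceil n/2\rceil$ intervals [8], [9].

The *Scaled Relative Graph* (SRG) [2] carries this kind of graphical reasoning to nonlinear systems [3], and the *hard* SRG [4] admits unstable components. Krebbekx, Baron-Prada, Tóth and Das [5], and Nauta and Pates [6], computed the hard SRG of a square LTI system as an intersection of annuli. In [5] it is proposed as an alternative to the *Multi-Input Multi-Output* (MIMO) Nyquist criterion [7]: one designs a loop by moving a *hole* of the hard SRG onto the point $-1$. One plant in [5] has two holes, each of which gives a different design. This leaves open which pictures can occur. How many holes can a plant of given size and order have, and where can they lie?

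The underlying question on stabilizing gains is older than the SRG. The endpoints of the stability intervals of a matrix family $A_0+kA_1$ are zeros of an explicit polynomial [11], [12]. Counting its zeros gives upper bounds of order $n^2$ [8], and the dependence of the relevant degree on $\operatorname{rank}A_1$ appears in [13]. Arbitrarily many intervals occur when the order is unrestricted [14], and exponentially many components occur when there are many independent gains [10]. To our knowledge, neither the exact maximum for a scalar gain in a MIMO loop nor the least order needed for prescribed intervals was known.

In this paper we determine both. The maximum grows like the *product* of the order and the number of channels, whereas for decoupled loops it grows like their sum. For proper systems, the number of holes is the only obstruction to placing them along the real axis with distinct endpoints.

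The upper bounds refine the classical zero count. The main work is the matching construction. We show that one weakly coupled resonance, which costs two states, can open many gaps at prescribed gains while all earlier gaps are kept exactly in place. The induction is in the spirit of Harnack's construction of real curves with many ovals by perturbing reducible ones [15].

Section II fixes the setting and Section III states the results. Section IV relates them to the Nyquist criterion, Section V gives examples, and Section VI concludes. The proofs are collected in the appendix.

## II. Preliminaries

### A. Notation and Conventions

We write $\mathbb C_\infty=\mathbb C\cup\{\infty\}$ and regard $\mathbb R_\infty=\mathbb R\cup\{\infty\}$ as a circle. LHP and RHP denote the *open* left and right half-planes. A matrix is Hurwitz if its eigenvalues lie in the LHP. The proper and stable real rational matrices form $RH_\infty$.

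A real polynomial $f(s)=\sum_{i=0}^n a_is^i$ comes with a nominal degree $n\ge1$. We call it *stable* if $a_n\ne0$ and all its roots lie in the LHP. A polynomial is *squarefree* if it has no repeated nonconstant factor.

### B. LTI Systems and Stabilizing Gains

Let $G$ be a proper real rational $p\times p$ transfer matrix. Its *stabilizing set* $\mathcal S(G)\subseteq\mathbb R_\infty$ consists of the real $\alpha$ with $(\alpha I-G)^{-1}\in RH_\infty$, together with $\infty$ if $G\in RH_\infty$. For real $k$, the feedback $u=-ky$ is well-posed and stabilizing exactly when $-1/k\in\mathcal S(G)$.

For a realization $(A,B,C,D)$ of order $n$, put

$$
\chi(s,\alpha)=\det\begin{bmatrix}sI-A&-B\\-C&\alpha I-D\end{bmatrix}. \tag{1}
$$

The coefficient of $s^n$ is $\det(\alpha I-D)$, and that of $\alpha^p$ is $\det(sI-A)$. If the realization is stabilizable and detectable, then $\alpha\in\mathcal S(G)$ if and only if $\chi(\cdot,\alpha)$ is stable, where $\chi(s,\infty):=\det(sI-A)$.

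A realization is automatically stabilizable and detectable if $\chi(\cdot,\alpha)$ is stable for some $\alpha$. Every $G$ of McMillan degree at most $n$ has a stabilizable and detectable realization of order exactly $n$, obtained by adding disconnected stable states to a minimal one.

If $G$ is strictly proper, then $0\notin\mathcal S(G)$. In that case $k\mapsto-1/k$ is a homeomorphism onto $\mathcal S(G)$ from

$$
\mathcal K(G)=\{k\in\mathbb R\mid A-kBC\text{ is Hurwitz}\}.
$$

### C. The Hard SRG

The hard SRG of $G$ consists of the points

$$
\frac{\|y_T\|}{\|u_T\|}\,e^{\pm j\angle(u_T,y_T)},\qquad y=Gu,\quad T>0,\quad u_T\ne0,
$$

where the subscript denotes restriction to $[0,T]$, and norms and angles are those of $L_2[0,T]$. We denote its closure in $\mathbb C_\infty$ by $\mathcal H(G)$. A *hole* is a connected component of $\mathbb C_\infty\setminus\mathcal H(G)$. For stable $G$, the component containing $\infty$ counts as a hole.

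We use the following result from [5, Sec. III] and [6, Thms. 2 and 4]. Let $r_\alpha$ and $R_\alpha$ be the smallest and largest distances from $\alpha\in\mathbb R$ to points of $\mathcal H(G)$. Then

$$
\mathcal H(G)=\bigcap_{\alpha\in\mathbb R}\{z\in\mathbb C_\infty\mid r_\alpha\le|z-\alpha|\le R_\alpha\}. \tag{2}
$$

Here $r_\alpha=1/\|(\alpha I-G)^{-1}\|_\infty$ if $\alpha\in\mathcal S(G)$, and $r_\alpha=0$ otherwise. Likewise, $R_\alpha=\|G-\alpha I\|_\infty$ if $G$ is stable, and $R_\alpha=\infty$ otherwise.

### D. Detecting a Loss of Stability

Let $H_{n-1}(f)$ be the Hurwitz determinant of order $n-1$ of $f$, with $H_0=1$. We use the guardian map [11]

$$
\rho(f)=a_0a_nH_{n-1}(f),
$$

which is a homogeneous polynomial of degree $n+1$ in the coefficients. If $a_n\neq0$ and $f$ has roots $s_i$, Orlando's formula [16, Ch. XV] gives

$$
\rho(f)=a_n^{n+1}\prod_i(-s_i)\prod_{i<l}(-s_i-s_l). \tag{3}
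$$

If $\rho(f)\ne0$, then $f$ has degree $n$ and no root on the imaginary axis. Hence the number of RHP roots is constant along any continuous path on which $\rho\neq0$. If $f$ is stable, then $\rho(f)$ is nonzero and has the sign of $a_n^{n+1}$.

## III. The Holes of the Hard SRG

### A. From Holes to Intervals

Although holes are planar sets, they can be counted on the real axis.

**Lemma 1.** *For proper $G$, we have $\mathbb R_\infty\setminus\mathcal H(G)=\mathcal S(G)$. Intersection with $\mathbb R_\infty$ is a bijection from the holes onto the connected components of $\mathcal S(G)$.*

### B. Bounding the Number of Holes

**Proposition 1.** *A proper $p\times p$ system of McMillan degree at most $n\ge1$ has at most $\lfloor p(n+1)/2\rfloor$ holes.*

Without feedthrough there are fewer gains at which poles can cross the imaginary axis. Some of these crossings are also used up by the poles that diverge as $k\to\pm\infty$. Define

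$$
g(n,d)=\Big\lfloor\frac{d(2n-d)}4\Big\rfloor .
$$

**Proposition 2.** *Let $A_0,A_1\in\mathbb R^{n\times n}$ with $\operatorname{rank}A_1\le d$, where $1\le d\le n$. The set of real $k$ for which $A_0+kA_1$ is Hurwitz has at most $1+g(n,d)$ components.*

### C. Creating Holes with a Resonance

We treat both classes of systems at once. A *pencil* is a triple $(E,F_0,F_1)$ of real square matrices. We write

$$
F(t)=F_0+tF_1,\qquad \chi(s,t)=\det(sE-F(t)).
$$

Its *type* is $(n,d)=(\operatorname{rank}E,\operatorname{rank}F_1)$, with $n\geq1$. These numbers bound the degrees of $\chi$ in $s$ and $t$. We abbreviate $\rho(t)=\rho(\chi(\cdot,t))$, with nominal degree $n$.

Strictly proper loops correspond to $E=I$ and $t=k$. The polynomial (1) corresponds to $t=\alpha$ and

$$
E=\begin{bmatrix}I_n&0\\0&0\end{bmatrix},\qquad
F_0=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad
F_1=\begin{bmatrix}0&0\\0&-I_p\end{bmatrix}. \tag{4}
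$$

**Definition 1.** Let $\mathcal I$ be a compact interval. Let $W$ be a nonzero real polynomial whose zeros are real, simple and interior to $\mathcal I$. A pencil of type $(n,d)$ *realizes $W$ on $\mathcal I$* if the following hold.

- (a) $\chi$ has degrees exactly $n$ in $s$ and $d$ in $t$, is squarefree, and has no nonconstant factor depending on $t$ alone.
- (b) The zeros of $\rho$ in $\mathcal I$ are simple and are exactly the zeros of $W$. For $t\in\mathcal I$, the polynomial $\chi(\cdot,t)$ is stable if and only if $W(t)>0$.
- (c) With $E$ and $F_1$ fixed, the map $F_0\mapsto(\rho(e))_{e:\,W(e)=0}$ has surjective derivative at the given $F_0$.

Condition (c) says that the endpoints can be moved independently. It lets us restore the old endpoints after adding new states.

**Proposition 3.** *Let a pencil of type $(n,d)$ realize $W$ on $\mathcal I$. Let $[l_i,u_i]$, $i=1,\dots,\mu$, be disjoint intervals of positive length, interior to $\mathcal I$, on which $W>0$. Put $w_i(t)=(t-l_i)(t-u_i)$.*

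*(i) If $1\le\mu\le d$, then $Ww_1\cdots w_\mu$ is realized on $\mathcal I$ by a pencil of type $(n+2,d)$ with $\tilde E=\operatorname{diag}(E,I_2)$ and $\tilde F_1=\operatorname{diag}(F_1,0)$. For some fixed $c>0$, its polynomial $\tilde\chi$ can be taken arbitrarily close to $(s^2+c^2)\chi$.*

*(ii) If $E=I$ and $1\le\mu\le n+1$, then $Ww_1\cdots w_\mu$ is realized on $\mathcal I$ by a pencil of type $(n+2,d+2)$ with $\tilde E=I$.*

The idea is to couple an undamped oscillator weakly to the existing loop. To first order, its damping is a rational function of $t$. The existing loop supplies a denominator of high degree, and the coupling assigns the numerator freely.

### D. The Main Results

Repeated use of Proposition 3 attains both upper bounds.

**Theorem 1.** *Let $n,p,m\ge1$, and let $\mathcal S\subset\mathbb R_\infty$ be a union of $m$ disjoint open arcs with $2m$ distinct endpoints. There is a proper real rational $p\times p$ system $G$ of McMillan degree at most $n$ with $\mathbb R_\infty\setminus\mathcal H(G)=\mathcal S$ if and only if*

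$$
m\le\Big\lfloor\frac{p(n+1)}2\Big\rfloor .
$$

*In particular, the right-hand side is the maximal number of holes for such systems.*

The least McMillan degree that produces $\mathcal S$ is therefore $\max\{1,\lceil 2m/p\rceil-1\}$, wherever the arcs lie. Degree zero is impossible, because $\mathbb R_\infty\setminus\mathcal S(G)$ is finite for constant $G$. The plant is stable exactly when $\infty\in\mathcal S$, so the theorem covers both stable and unstable plants.

**Theorem 2.** *Let $n,p\ge1$ and $d=\min\{n,p\}$. The maximal number of holes of a strictly proper real rational $p\times p$ system of McMillan degree at most $n$ is*

$$
1+g(n,d)=1+\Big\lfloor\frac{d(2n-d)}4\Big\rfloor .
$$

*Moreover, take at most $g(n,d)$ disjoint compact intervals of positive length in the interior of a compact interval $\mathcal I$. Then there is such a system $G$ for which $\mathcal I\setminus\mathcal K(G)$ is exactly their union.*

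Unlike Theorem 1, Theorem 2 does not prescribe the two outermost endpoints of the stabilizing set.

## IV. Connection to the Nyquist Criterion

### A. SISO and Decoupled Loops

By Lemma 1, the holes correspond to the gain intervals accepted by the Nyquist criterion. For $p=1$, both theorems give the known number $\lceil n/2\rceil$.

If $G$ is diagonal with entries of degrees $n_i$, then $\mathbb R_\infty\setminus\mathcal S(G)$ is the union of the corresponding sets for the entries. There are then at most $\sum_i\max\{1,\lceil n_i/2\rceil\}\le p+n/2$ holes. The growth like $np$ is thus caused by interaction between channels. The table lists the exact maxima for small orders.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| SISO | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 |
| Strictly proper, $p=2$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Strictly proper, $p\ge n$ | 1 | 2 | 3 | 5 | 7 | 10 | 13 | 17 |
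| Proper, $p=n$ | 1 | 3 | 6 | 10 | 15 | 21 | 28 | 36 |

### B. MIMO Loops and Matrix Families

Taking $p=n$ in Theorem 2 settles the problem for arbitrary lines of matrices. It also gives the growth rate for any fixed number of independent gains.

**Corollary 1.** *A line of real $n\times n$ matrices meets the Hurwitz matrices in at most $1+\lfloor n^2/4\rfloor$ intervals, and this number is attained for every $n$. For fixed $\ell$, the largest possible number of components of*

$$
\{k\in\mathbb R^\ell\mid A_0+k_1A_1+\dots+k_\ell A_\ell\text{ is Hurwitz}\},\qquad A_i\in\mathbb R^{n\times n},
$$

*is $\Theta(n^{2\ell})$ as $n\to\infty$.*

The synchronized region of identical linear agents on an undirected network is a set of this form with $\ell=1$, restricted to a half-line of coupling strengths [14]. By Theorem 2, the least agent order that produces $\mu\geq1$ prescribed gaps within a bounded range of coupling strengths is $\lceil2\sqrt\mu\,\rceil$.

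### C. Computing All Holes

In practice, (2) is evaluated at finitely many centers $\alpha$. A hole that does not contain $\infty$ is missed unless one of the centers lies in it. By Theorem 1, finding all holes can therefore require $\lfloor p(n+1)/2\rfloor$ centers, and no finite grid fixed in advance suffices.

A grid adapted to the plant needs at most about twice as many centers. If $\rho(\chi(\cdot,\alpha))$ vanishes identically, there are no holes. Otherwise its zeros, including a possible zero at $\infty$, cut $\mathbb R_\infty$ into at most $p(n+1)$ pieces. One center in each piece finds every hole.

## V. Examples

### A. Five Holes with Four States

Consider

$$
A_0+kA_1=\begin{bmatrix}-1&0&k&1\\0&0&k+1&k-1\\-k&-k-1&0&0\\-1&1-k&0&0\end{bmatrix},
$$

the closed-loop matrix of $G(s)=-(sI-A_0)^{-1}A_1$. Its characteristic polynomial is

$$
s^4+s^3+3(k^2+1)s^2+2(k^2+1)s+(k^2-2k-1)^2 .
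$$

The Hurwitz determinants are $H_1=1$, $H_2=k^2+1$ and $H_3=(k^2+2k-1)^2$. The loop is therefore stable except at the four gains $k=\pm1\pm\sqrt2$. The hard SRG has five holes, the maximum for a strictly proper system with four states. Replacing $A_0$ by $A_0+\delta I$, with small $\delta>0$, widens the four exceptional gains into gaps of positive length.

### B. Many Holes with SISO Margins

Proposition 3 is perturbative and gives no lower bound on the radii $r_\alpha$. Nevertheless, a large number of holes does not force these radii to be small. Let $f\in RH_\infty$ be scalar of degree $n\geq1$, let $\mathbf 1\in\mathbb R^p$ be the all-ones vector, and put

$$
G_L(s)=L\operatorname{diag}(1,\dots,p)+f(s)\mathbf 1\mathbf 1^\top .
$$

This system has McMillan degree $n$. Fix $i\in\{1,\dots,p\}$ and $\beta\in\mathbb R$, and let $L\to\infty$. The submatrix of $G_L-(Li+\beta)I$ without row and column $i$ has an inverse of size $O(1/L)$, uniformly on the RHP. Its Schur complement is therefore $f-\beta+O(1/L)$. This has two consequences.

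- If $\beta\in\mathcal S(f)$, block inversion gives $r_{Li+\beta}(G_L)\to r_\beta(f)>0$.
- If $f-\beta$ has an RHP zero, Rouché's theorem gives $Li+\beta\notin\mathcal S(G_L)$ for large $L$.

For odd $n$, take a stable $f$ with $(n+1)/2$ holes from Theorem 1. Choose one finite $\beta$ in each stabilizing arc, and one with $\rho\ne0$ in each gap. For large $L$, the system $G_L$ then has the maximal number $p(n+1)/2$ of holes. At the chosen centers, its radii approach those of $f$.

## VI. Conclusion

We determined the exact maximal number of holes in the hard SRG of proper and strictly proper square LTI systems, for every order and every number of channels. For proper systems, stabilizing intervals with distinct endpoints can be placed arbitrarily, subject only to this count. For strictly proper systems, the gaps between them can be prescribed. The same results give the sharp number $1+\lfloor n^2/4\rfloor$ of Hurwitz intervals on a line of matrices.

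The theorems describe where the holes meet the real axis. Which shapes the holes can take at the minimal order remains open.

## Appendix: Proofs

### Proof of Lemma 1

A real $\alpha$ lies outside $\mathcal H(G)$ if and only if $r_\alpha>0$. The point $\infty$ lies outside if and only if $R_0<\infty$. The formulas following (2) now give the first claim.

By (2), the complement of $\mathcal H(G)$ is a union of open discs and disc exteriors with real centers. Each of these sets meets $\mathbb R_\infty$ in an open arc, and two of them intersect if and only if their arcs do. In a union of open connected sets, two members belong to the same component exactly when a finite chain of intersecting members joins them. The chains are the same for the discs and for the arcs, which gives the bijection. ∎

### Proof of Proposition 1

Use a stabilizable and detectable realization of order $n$. We may assume that $\mathcal S(G)$ is neither empty nor all of $\mathbb R_\infty$.

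Regard the coefficients of $\chi(\cdot,\alpha)$ in (1) as binary forms of degree $p$ on $\mathbb R_\infty$, using the coordinate $1/\alpha$ near $\infty$. Then $\rho$ is a nonzero form of degree $p(n+1)$. Both ends of every component of $\mathcal S(G)$ are zeros of $\rho$.

Suppose that a zero $e$ has stable points immediately on both sides. The coefficients of a stable polynomial have a common sign. If this sign is the same on both sides of $e$, then $\rho$ does not change sign, so $e$ is a multiple zero. Otherwise all coefficients vanish at $e$, and $e$ has multiplicity at least $n+1\ge2$.

Hence $m$ components require at least $2m$ zeros, counted with multiplicity. Thus $2m\le p(n+1)$, and Lemma 1 completes the proof. ∎

### Proof of Proposition 2

Write $F(k)=A_0+kA_1$, and suppose that there are at least $m\ge1$ components. Choose

$$
k_1<k_1'<k_2<\dots<k_{m-1}'<k_m
$$

such that each $F(k_i)$ is Hurwitz and no $F(k_i')$ is. After adding a small positive multiple of $I$ to $A_0$, each $F(k_i')$ has an RHP eigenvalue and each $F(k_i)$ is still Hurwitz. These properties survive small perturbations.

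Factor $A_1=BC$ with $B\in\mathbb R^{n\times d}$. Perturb $B$ to have full column rank, and add a small multiple of a left inverse of $B$ to $C$. This shifts $CB$ by a multiple of $I$, so we may assume that $CB$ has no eigenvalue on the imaginary axis. Then $A_1$ has $d_+$ eigenvalues in the RHP and $d_-$ in the LHP, with $d_++d_-=d$. Since $F(k)/k\to A_1$, the matrix $F(k)$ has at least $d_\pm$ RHP eigenvalues as $k\to\pm\infty$.

*The degree of $\rho$.* By (3), $\rho(k)$ is a nonzero constant times $\prod_{i\le l}(s_i+s_l)$, where the $s_i$ are the eigenvalues of $F(k)$. This product is the determinant of $X\mapsto F(k)X+XF(k)^\top$ on the symmetric matrices. The coefficient of $k$ in this map annihilates every symmetric $X$ with range in $\ker A_1$. Therefore

$$
\deg\rho\le\frac{n(n+1)}2-\frac{(n-d)(n-d+1)}2=nd-\frac{d(d-1)}2 .
$$

Also $\rho\not\equiv0$, because $F(k_1)$ is Hurwitz.

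*The order of a zero.* An eigenvalue of $F(k_0)$ of algebraic multiplicity $\nu$ moves by $O(|k-k_0|^{1/\nu})$. A pair $\pm j\omega\ne0$ of multiplicity $\nu$ gives $\nu^2$ factors $s_i+s_l$ of this size. A zero eigenvalue of multiplicity $\nu$ gives $\nu(\nu+1)/2$ such factors. The order of $\rho$ at $k_0$ is thus at least half the number of eigenvalues on the imaginary axis. In particular, it is at least half the jump in the number of RHP eigenvalues across $k_0$.

*Counting.* It follows that $\rho$ has at least $d_+/2$ zeros to the right of $k_m$ and at least $d_-/2$ to the left of $k_1$, counted with multiplicity. It also has a zero in each of the intervals $(k_i,k_i')$ and $(k_i',k_{i+1})$. Hence

$$
2(m-1)+\frac d2\le nd-\frac{d(d-1)}2 ,
$$

which is $m-1\le d(2n-d)/4$. ∎

### Proof of Proposition 3

For a constant $c>0$ to be chosen, define

$$
\begin{aligned}
\text{(i)}\quad&J(t)=c\begin{bmatrix}0&1\\-1&0\end{bmatrix},&&q=1,&&N=w_1\cdots w_\mu,\\
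\text{(ii)}\quad&J(t)=c\begin{bmatrix}0&t-l_1\\u_1-t&0\end{bmatrix},&&q=w_1,&&N=w_2\cdots w_\mu .
\end{aligned}
$$

In both cases $\det(sI-J)=s^2+c^2q$, and we must realize $WqN$.

On real matrices $X$ with two columns, consider the Sylvester operator

$$
\mathcal L(t)X=EXJ(t)-F(t)X ,
$$

which is affine in $t$. Define the polynomial $\Phi$ by $\Phi(s^2,t)=\chi(s,t)\chi(-s,t)$. Triangularizing $J(t)$ over $\mathbb C$ gives

$$
h(t):=\det\mathcal L(t)=\Phi(-c^2q(t),t).
$$

*Step 1: choice of $c$.* We first show that $\Psi(x,t)=\Phi(-xq(t),t)$ is squarefree.

By (a), for all but finitely many $t\in\mathcal I$ with $W(t)>0$, the polynomial $\chi(\cdot,t)$ has $n$ distinct roots and $q(t)\ne0$. These roots lie in the LHP, so their squares are distinct. Hence $\Psi$ has no repeated factor involving $x$.

Suppose next that $\Psi(\cdot,t_0)\equiv0$ for some $t_0\in\mathbb C$. If $q(t_0)\ne0$, then $\chi(\cdot,t_0)\equiv0$, contrary to (a). If $q(t_0)=0$, then $\chi(0,t_0)=0$, although $\chi(\cdot,t_0)$ is stable. So $\Psi$ has no nonconstant factor in $t$ alone, and it is squarefree.

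The discriminant of $\Psi$ with respect to $t$ is therefore a nonzero polynomial in $x$. Thus $h$ has simple zeros for all but finitely many $c$.

In case (i), the coefficient of $t^{2d}$ in $h$ is $|b(jc)|^2$, where $b(s)\not\equiv0$ is the coefficient of $t^d$ in $\chi$. In case (ii), $h=\det(F(t)^2+c^2q(t)I)$, and the coefficient of $t^{2n}$ is $\det(F_1^2+c^2I)$. We fix $c$ such that $h$ has simple zeros and has degree $2d$ in case (i), or $2n$ in case (ii). Then $\deg N\le\deg h$.

For real $t$ with $q(t)\ge0$, we have $h(t)=|\chi(jc\sqrt{q(t)},t)|^2\geq0$. A zero with $q(t)>0$ would be multiple, and zeros with $q(t)=0$ were excluded above. Hence

$$
h(t)>0\quad\text{whenever }q(t)\ge0. \tag{5}
$$

*Step 2: choice of the coupling.* For constant matrices $U,V$ and $z\in\mathbb R$, put

$$
\hat N(t)=-h(t)\Big(2z+\operatorname{tr}\big(V\mathcal L(t)^{-1}U\big)\Big). \tag{6}
$$

This is a polynomial in $t$ and in all matrix entries.

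By the Weierstrass form of a regular pencil [16, Ch. XII], constant real changes of basis in the domain and range bring $\mathcal L(t)$ to the form $\operatorname{diag}(tI-T,\,I-tZ)$. Here $Z$ is nilpotent and $\det(tI-T)$ is a constant multiple of $h$. The eigenvalues of $T$ are simple, so some real row vector $v$ makes $(v,T)$ observable.

Every real linear functional of $X$ has the form $\operatorname{tr}(VX)$. Fix $V$ so that this functional is $(v,0)$ in the new basis. As $U$ varies, the trace in (6) then runs through all strictly proper real rational functions with denominator $h$. Consequently, the linear map $(U,z)\mapsto\hat N$ is onto the real polynomials of degree at most $\deg h$. Choose $U,z$ with $\hat N=N$.

*Step 3: the new pencil.* Put $\tilde E=\operatorname{diag}(E,I_2)$ and

$$
\tilde F(t)=\begin{bmatrix}F(t)&\varepsilon U\\V&J(t)+\varepsilon zI\end{bmatrix}.
$$

This pencil has the required type. Keep $c$ and $V$ fixed. Collect $F_0,U,z$, and in case (ii) also the numbers $l_1,u_1$ occurring in $J$, into a variable $\theta$. Let $\theta_0$ be the value chosen so far. Neither $\tilde E$ nor $\tilde F_1$ depends on $(\theta,\varepsilon)$.

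Wherever $h(t)\ne0$ and $\varepsilon$ is small, the implicit function theorem gives a smooth solution $X=\mathcal L^{-1}U+O(\varepsilon)$ of

$$
EXJ'-FX=U,\qquad J'=J+\varepsilon(zI+VX).
$$

Direct multiplication shows that

$$
\begin{bmatrix}I&-\varepsilon EX\\0&I\end{bmatrix}
(s\tilde E-\tilde F)
\begin{bmatrix}I&\varepsilon X\\0&I\end{bmatrix}
=\begin{bmatrix}sE-F+\varepsilon EXV&0\\-V&sI-J'\end{bmatrix}.
$$

Taking determinants and using (6), we obtain

$$
\tilde\chi=\big(\chi+O(\varepsilon)\big)(s^2+\beta s+\gamma),\qquad
\beta=\varepsilon\frac{\hat N}{h}+O(\varepsilon^2),\qquad
\gamma=c^2q+O(\varepsilon). \tag{7}
$$

The first factor has degree at most $n$ in $s$. The error terms are locally uniform in $\theta$.

If $s^2+\beta s+\gamma$ has roots $\lambda_1,\lambda_2$, then (3) gives the polynomial identity

$$
\rho\big(f\cdot(s^2+\beta s+\gamma)\big)=\rho(f)\,\beta\gamma\,f(-\lambda_1)f(-\lambda_2). \tag{8}
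$$

At $\varepsilon=0$ we have $\tilde\chi=(s^2+c^2q)\chi$, so $\tilde\rho=\rho(\tilde\chi)$ vanishes identically. Hence $P=\tilde\rho/\varepsilon$ is a polynomial in $(t,\theta,\varepsilon)$. By (7) and (8),

$$
P(t,\theta,0)=c^2q(t)\hat N(t)\rho(t). \tag{9}
$$

This holds where $h\ne0$, and therefore identically.

*Step 4: fixing the endpoints.* Consider the equations $P(e,\theta,\varepsilon)=0$, one for each of the fixed zeros $e$ of the target polynomial $WqN$. By (9), they hold at $(\theta_0,0)$. At each $e$, exactly one factor in (9) vanishes. Up to nonzero scalars, the rows of the derivative with respect to $\theta$ are as follows.

- At the zeros of $W$, they are the derivatives of $\rho(e)$. These involve only $F_0$ and are independent by (c).
- At the zeros of $q$, they are the derivatives of $q(e)$. These involve only $l_1,u_1$ and are independent.
- At the zeros of $N$, they are the derivatives of $\hat N(e)$. Their parts with respect to $(U,z)$ are independent by Step 2.

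The derivative is thus surjective. By the implicit function theorem, the equations have solutions $\theta_\varepsilon\to\theta_0$ as $\varepsilon\downarrow0$, and the derivative there remains surjective. We use the pencil at $(\theta_\varepsilon,\varepsilon)$. Since $\tilde\rho=\varepsilon P$ depends on $\theta$ only through $\tilde F_0$, the chain rule gives (c) for this pencil.

*Step 5: conditions (b) and (a).* The polynomials $P(\cdot,\theta_\varepsilon,\varepsilon)$ have bounded degree and converge to $c^2qN\rho$. The zeros of this limit in $\mathcal I$ are simple and interior. For small $\varepsilon>0$, the zeros of $\tilde\rho$ in $\mathcal I$ are therefore simple, and are exactly those fixed in Step 4.

Stability is constant between these zeros, so it suffices to test one point $t$ in each of the finitely many remaining subintervals. At most one of $W(t),q(t),N(t)$ is negative.

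- If $W(t)<0$ or $q(t)<0$, then $(s^2+c^2q)\chi$ is nonzero and has an RHP root. This root persists for small $\varepsilon$.
- Otherwise, the first factor in (7) is stable and $\gamma>0$. By (5), $\beta$ has the sign of $N(t)$.

Thus $\tilde\chi(\cdot,t)$ is stable exactly when $WqN>0$, which proves (b).

Finally, $\tilde\chi$ tends to $(s^2+c^2q)\chi$, whose degrees equal the new type. Its two factors are squarefree, and they are coprime because $h\not\equiv0$. Neither has a nonconstant factor in $t$ alone. So the limit satisfies (a).

Condition (a) is open among polynomials whose degrees are bounded by the type. Indeed, suppose that a sequence with repeated factors, or with factors in $t$ alone, converges to a polynomial with the full degrees. After normalization, the factors converge along a subsequence. Their degrees cannot drop, since those of the product do not, so the limit has a factor of the same kind. Hence (a) holds for small $\varepsilon$. ∎

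### Proof of Theorem 1

Necessity follows from Lemma 1 and Proposition 1. For sufficiency, by Lemma 1 we must construct $G$ with $\mathcal S(G)=\mathcal S$.

We may assume that $m\ge p$. If $m<p$, we first construct an $m\times m$ system of degree at most one. We then append constant diagonal entries equal to a real point outside $\mathcal S$.

*Bounded sets.* Suppose that $\mathcal S=\bigcup_{i=1}^m(e_{2i-1},e_{2i})$ with real $e_1<\dots<e_{2m}$. Let $\mathcal I$ contain these points in its interior, and put

$$
w_0=(t-e_1)(e_{2m}-t),\qquad w_i=(t-e_{2i})(t-e_{2i+1})\quad(1\le i<m).
$$

Then $\mathcal S=\{t\mid w_0\cdots w_{m-1}>0\}$. We start from a polynomial $\chi$ of degree $n_0\in\{1,2\}$ in $s$, where $n_0$ has the parity of $n$.

For odd $n$, let $m_0=p$ and

$$
\chi=a_1s+a_0,\qquad a_1=\prod_{i=0}^{p-1}(t-e_{2i+1}),\qquad a_0=\frac{w_0\cdots w_{p-1}}{a_1}.
$$

For even $n$, let $m_0=\min\{m,\lfloor3p/2\rfloor\}$ and $\chi=a_2s^2+a_1s+a_0$, with

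$$
a_2=(t-e_1)^{p-2\lfloor p/2\rfloor}\,w_1\cdots w_{\lfloor p/2\rfloor},\qquad
a_1=w_p\cdots w_{m_0-1},\qquad
a_0=\frac{w_0\cdots w_{p-1}}{a_2}.
$$

Empty products equal one. In both cases $a_{n_0}$ is monic of degree $p$, $\deg a_0=p$ and $\deg a_1\le p$. Moreover, $\rho=W:=w_0\cdots w_{m_0-1}$.

This $\chi$ comes from a pencil of the form (4). Indeed, only the last row of the companion matrix of $\chi/a_{n_0}$ depends on $t$, and that row is proper in $t$ with denominator $a_{n_0}$. Its observer canonical form writes the companion matrix as $A+B(tI-D)^{-1}C$ with $\det(tI-D)=a_{n_0}$. The Schur complement formula then gives (1). The matrices depend smoothly on the endpoints.

We check that this pencil realizes $W$ on $\mathcal I$.

- Condition (a) holds because $a_0$ and $a_{n_0}$ are coprime and $a_{n_0}$ has simple zeros.
- For (b), a polynomial of degree one or two is stable exactly when its coefficients have a common strict sign. This settles $n_0=1$. For $n_0=2$, at most one coefficient is nonpositive at each point of $(e_1,e_{2m})$, and $a_0a_2\le0$ elsewhere.
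- Condition (c) follows by moving the endpoints one at a time, since $\rho=W$ has simple zeros.

The starting polynomial has a further property:

> $(*)$ The product of its constant and leading coefficients in $s$ has degree $2p$ in $t$, and is negative outside the interior of $\mathcal I$. The leading coefficient does not vanish at $e_{2m}$.

Property $(*)$ is open among polynomials of degree at most $p$ in $t$ and fixed nominal degree in $s$. It is preserved by multiplication by $s^2+c^2$. It also excludes stability outside $\mathcal I$, including at $\infty$.

Now apply Proposition 3(i) at most $(n-n_0)/2$ times. Each time, add up to $p$ of the remaining factors $w_i$ and keep $(*)$. This accommodates

$$
\Big\lfloor\frac{p(n_0+1)}2\Big\rfloor+p\,\frac{n-n_0}2=\Big\lfloor\frac{p(n+1)}2\Big\rfloor\ge m
$$

factors in total. After a permutation, the final pencil has the form (4) with at most $n$ states. Its transfer matrix satisfies $\mathcal S(G)=\mathcal S$, and $e_{2m}$ is not an eigenvalue of its feedthrough matrix.

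*General sets.* Suppose that $\infty$ lies in the closure of $\mathcal S$. Choose a real $a$ outside this closure, and let $\phi(\alpha)=\pm1/(\alpha-a)$. Then $\mathcal S'=\phi(\mathcal S)$ is bounded. If $\infty\in\mathcal S$, then $0\in\mathcal S'$. If $\infty$ is an endpoint, choose $a$ in the adjacent gap, and choose the sign so that $0$ is the largest endpoint of $\mathcal S'$.

In either case, the system $G'$ constructed for $\mathcal S'$ has an invertible feedthrough matrix. Hence $G=aI\pm(G')^{-1}$ is proper and has the same McMillan degree. For real $\alpha\ne a$,

$$
(\alpha I-G)^{-1}=\frac1{\alpha-a}\Big(I+\phi(\alpha)\big(G'-\phi(\alpha)I\big)^{-1}\Big).
$$

So $\alpha\in\mathcal S(G)$ if and only if $\phi(\alpha)\in\mathcal S'$. The same equivalence is immediate for $\alpha=a$ and $\alpha=\infty$. Therefore $\mathcal S(G)=\mathcal S$. ∎

### Proof of Theorem 2

The upper bound follows from Lemma 1 and Proposition 2, since $\operatorname{rank}BC\le d$.

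For the construction, we may assume that exactly $g(n,d)$ intervals are given. Otherwise we add intervals outside $\mathcal I$ and enlarge $\mathcal I$. Let $w_i=(t-l_i)(t-u_i)$ be the quadratics of these intervals, and choose $L$ with $t+L>0$ on $\mathcal I$. With $E=I$, we have four starting pencils.

| Type | $F(t)$ | $\chi$ | $W$ |
|---|---|---|---|
| $(1,0)$ | $-1$ | $s+1$ | $1$ |
| $(1,1)$ | $-t-L$ | $s+t+L$ | $1$ |
| $(2,1)$ | $\begin{bmatrix}0&1\\-t-L&-1\end{bmatrix}$ | $s^2+s+t+L$ | $1$ |
| $(2,2)$ | $\begin{bmatrix}-1&t-l_1\\u_1-t&0\end{bmatrix}$ | $s^2+s+w_1$ | $w_1$ |

Each realizes the listed $W$ on $\mathcal I$. Conditions (a) and (b) are immediate. Condition (c) is empty in the first three cases, and follows by varying $l_1,u_1$ in the last. For each starting type $(n_0,d_0)$, the number of gaps is $g(n_0,d_0)$.

Choose the starting type with $n_0\equiv n$ and $d_0\equiv d\pmod 2$. Since $1\le d\le n$, we have $d_0\le d$ and $n_0-d_0\le n-d$. Apply Proposition 3(ii) until the second entry of the type is $d$. Then apply Proposition 3(i) until the first entry is $n$. At every step, add the largest permitted number of gaps. The identities

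$$
g(n'+2,d'+2)=g(n',d')+n'+1,\qquad g(n'+2,d')=g(n',d')+d'
$$

show that the final pencil realizes $w_1\cdots w_{g(n,d)}$ on $\mathcal I$.

Since $\operatorname{rank}F_1=d\le p$, we can write $F_1=-BC$ with $B\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{p\times n}$. The system $G(s)=C(sI-F_0)^{-1}B$ has exactly the prescribed gaps in $\mathcal I$. By Lemma 1 it has at least $1+g(n,d)$ holes, so the upper bound is attained. ∎

### Proof of Corollary 1

The first statement follows from Proposition 2 and the construction for Theorem 2, with $d=n$.

For the lower bound in the second statement, form the direct sum of $\ell$ extremal lines of size $\lfloor n/\ell\rfloor$, each with its own parameter, and pad with a block $-I$. The Hurwitz set is a Cartesian product with $(1+\lfloor\lfloor n/\ell\rfloor^2/4\rfloor)^\ell$ components.

For the upper bound, every component of the Hurwitz set is a component of $\{\rho\ne0\}$, and $\deg\rho\le n(n+1)/2$. For fixed $\ell$, the complement in $\mathbb R^\ell$ of the zero set of a polynomial of degree $\delta\geq1$ has $O(\delta^\ell)$ components [17]. ∎

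## References

[1] H. Nyquist, "Regeneration theory," *Bell Syst. Tech. J.*, vol. 11, 1932.

[2] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

[3] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[4] C. Chen, S. Z. Khong, and R. Sepulchre, "Soft and hard scaled relative graphs for nonlinear feedback stability," arXiv:2504.14407, 2025.

[5] J. P. J. Krebbekx, E. Baron-Prada, R. Tóth, and A. Das, "Computing the hard scaled relative graph of LTI systems," arXiv:2511.17297, 2025.

[6] T. Nauta and R. Pates, "Computable characterisations of scaled relative graphs of closed operators," arXiv:2511.08420, 2025.

[7] A. G. J. MacFarlane and I. Postlethwaite, "The generalized Nyquist stability criterion and multivariable root loci," *Int. J. Control*, vol. 25, 1977.

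[8] E. N. Gryazina and B. T. Polyak, "Stability regions in the parameter space: D-decomposition revisited," *Automatica*, vol. 42, 2006.

[9] J. Bu, A. Mesbahi, and M. Mesbahi, "On topological properties of the set of stabilizing feedback gains," arXiv:1904.08451, 2019.

[10] J. Bu, A. Mesbahi, and M. Mesbahi, "On topological and metrical properties of stabilizing feedback gains: The MIMO case," arXiv:1904.02737, 2019.

[11] L. Saydy, A. L. Tits, and E. H. Abed, "Guardian maps and the generalized stability of parametrized families of matrices and polynomials," *Math. Control Signals Syst.*, vol. 3, 1990.

[12] M. Fu and B. R. Barmish, "Maximal unidirectional perturbation bounds for stability of polynomials and matrices," *Syst. Control Lett.*, vol. 11, 1988.

[13] X. Zhang, P. Tsiotras, and T. Iwasaki, "Parameter-dependent Lyapunov function for exact stability analysis of single-parameter dependent LTI systems," in *Proc. IEEE Conf. Decision and Control*, 2003.

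[14] Z. Duan, G. Chen, and L. Huang, "Disconnected synchronized regions of complex dynamical networks," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[15] A. Harnack, "Ueber die Vieltheiligkeit der ebenen algebraischen Curven," *Math. Ann.*, vol. 10, 1876.

[16] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[17] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.
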